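\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{center}
{\large\bf A Short Convergence Proof for Parallel and Incremental
Subgradient Methods over Fixed Point Sets of Quasi-Nonexpansive Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
This paper revisits Iiduka's parallel and incremental subgradient methods,
which minimize a sum of nonsmooth convex functions over the common fixed
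points of quasi-nonexpansive mappings in a Hilbert space. His theorem for
diminishing step sizes says that a subsequence of the iterates converges
weakly to a solution, and that the whole sequence converges strongly if one
function is strongly convex or, in finite dimensions, strictly convex. All
three assertions are obtained here from one inequality along one subsequence.
The proof needs no case distinction on the monotonicity of the distances to a
solution, and it uses neither Maing\'e's lemma nor Opial's condition. It also
removes the firmness assumption on the mappings. The original proof relies on
a bound on the subgradients that the original statement does not list. An
example shows that this bound cannot be omitted in infinite dimensions.

\medskip
\noindent{\bf Keywords:} diminishing step size, fixed point, fluctuation
lemma, quasi-nonexpansive mapping, subgradient method\\
\noindent{\bf Mathematics Subject Classification:} 47H09, 65K05, 90C25

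\section{Introduction}\label{sec:1}
This paper concerns a network in which each of finitely many users holds a
convex function and a quasi-nonexpansive mapping. The users want to minimize
the sum of the functions over the common fixed points of the mappings.
Iiduka \cite{iiduka} proposed a {\em parallel} and an {\em incremental}
subgradient method for this task. His main result, stated once for each method
\cite[Theorems 3.2 and 4.2]{iiduka}, describes their convergence when the step
sizes tend to zero and are not summable.

The difficulty is that the distance from the iterates to a solution need not
decrease. The proof in \cite{iiduka} therefore has two cases. Eventually
monotone distances are handled by a summation argument, Opial's condition, and
a theorem on Fej\'er monotone sequences. The other case is handled by
Maing\'e's lemma \cite[Lemma 3.1]{mainge}. Feasibility, optimality, and strong
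convergence are proved separately in each case, through several layers of
subsequences.

Other ways of treating this difficulty are known. The lemmas of Saejung and
Yotkaew \cite{saejung} and of Aoyama and Toyoda \cite[Lemma 2.10]{aoyama}
build on Maing\'e's argument. They are formulated for recursions
$a_{n+1}\leq(1-t_n)a_n+t_nb_n$, whose contraction factor corresponds to strong
convexity. In finite dimensions, the classical approach is to show that the
iterates enter each neighborhood of the solution set and then that they cannot
escape \cite[Chapter 2]{shor}. Censor and Zaslavski \cite[Theorem 9]{censor}
carry this out for averaged products of projections, after a separate proof of
asymptotic feasibility.

The contribution of this paper is a proof in which {\em a single subsequence
gives every conclusion}. The subsequence is chosen so that the squared
distance to the solution set approaches its limit superior while its decrease
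per unit step size is asymptotically nonpositive. Inserting a weak cluster
point into the one-step estimate then bounds the sum of three terms, which
measure infeasibility, suboptimality, and failure of strong convergence, and
all three must vanish. Because the subsequence realizes the limit superior,
strong convergence passes to the whole sequence at once. The same argument
serves both methods. It applies to quasi-nonexpansive mappings that are not
quasi-firmly nonexpansive, and in finite dimensions it shows that the distance
to the solution set tends to zero without any strict convexity.

The ingredients have the following origins. The choice of subsequence
(Proposition \ref{prop:seq}) is a discrete, one-sided analogue of the
fluctuation lemma of Hirsch, Hanisch, and Gabriel \cite{hirsch} for
differential equations, and its proof is the classical no-escape argument read
backward in time. The one-step estimate is the usual one for subgradient
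methods; compare \cite[Lemma 2.1]{nedic} and
\cite[Lemmas 3.1 and 4.1]{iiduka}. Bounding the objective values from below by
a subgradient at one point also occurs in
\cite[proof of Lemma 3.2]{iiduka-prox}. None of these results is invoked
below.

One hypothesis needs comment. The two theorems in \cite{iiduka} assume bounded
iterates, while their proofs also use bounded subgradients
\cite[Assumptions 3.1 and 4.1]{iiduka}, which are said there to follow. The
implication is correct in finite dimensions. In infinite dimensions it fails,
and without a condition on the subgradients the theorems are false
(Section \ref{sec:5}). We therefore state explicitly the part of those
assumptions that we need, namely that the subgradients used by the algorithm
are bounded. This condition is necessary for strong convergence
(Remark \ref{rem:nec}), so no valid instance of that conclusion is lost. The
constant step-size estimates and the rate estimates in \cite{iiduka} are
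separate results and are not discussed.

Section \ref{sec:2} collects the preliminaries and formulates the problem.
Sections \ref{sec:3} and \ref{sec:4} prove the theorem for the parallel and
the incremental method, respectively. Section \ref{sec:5} contains the
counterexample, and Section \ref{sec:6} closes with a summary.

\section{Mathematical Preliminaries}\label{sec:2}
Throughout, $H$ is a real Hilbert space, $\Id$ is its identity mapping,
$\N:=\{0,1,2,\ldots\}$, and $\mathrm{d}(x,C):=\inf_{z\in C}\|x-z\|$. Strong
and weak convergence are written $\to$ and $\rightharpoonup$.

\subsection{Quasi-nonexpansivity, subdifferentiability, and real sequences}
A mapping $Q\colon H\to H$ with fixed point set $\Fix(Q)\neq\emptyset$ is
{\em quasi-nonexpansive} if $\|Q(u)-z\|\leq\|u-z\|$ for $u\in H$ and
$z\in\Fix(Q)$. The quasi-firmly nonexpansive mappings of \cite{iiduka} form a
subclass. For such a $Q$, the set
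$\Fix(Q)=\bigcap_{u\in H}\{z\colon\|Q(u)-z\|\leq\|u-z\|\}$ is an intersection
of half-spaces and hence convex. If $\alpha\in(0,1)$ and
$Q_\alpha:=\alpha\Id+(1-\alpha)Q$, the identity
$\|\alpha p+(1-\alpha)q\|^2
=\alpha\|p\|^2+(1-\alpha)\|q\|^2-\alpha(1-\alpha)\|p-q\|^2$ gives
\begin{equation}\label{eq:relax}
\|Q_\alpha(u)-z\|^2\leq\|u-z\|^2-\alpha(1-\alpha)\|u-Q(u)\|^2
\end{equation}
for $u\in H$ and $z\in\Fix(Q)$. We call $\Id-Q$ {\em demiclosed at $0$} if
$u_n\rightharpoonup u$ and $u_n-Q(u_n)\to0$ imply $u\in\Fix(Q)$.

For $h\colon H\to\mathbb{R}$, the set $\partial h(x)$ of {\em subgradients} at
$x$ consists of the $v\in H$ with $h(y)\geq h(x)+\langle v,y-x\rangle$ for
every $y\in H$. We use the following textbook fact.

\begin{prop}{\em \cite[Proposition 16.14]{bc}}\label{prop:sub}
If $h\colon H\to\mathbb{R}$ is continuous and convex and $x\in H$, then
$\partial h(x)\neq\emptyset$, and $\partial h$ is bounded on some ball
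centered at $x$. In particular, $\partial h$ is bounded on compact sets.
\end{prop}

Let $\beta\geq0$. We say that $h$ is {\em $\beta$-convex} if
\[
h((1-t)x+ty)\leq(1-t)h(x)+th(y)-\frac{\beta}{2}t(1-t)\|y-x\|^2
\]
for $x,y\in H$ and $t\in(0,1)$. Convexity is the case $\beta=0$, and
{\em strong convexity} is the case $\beta>0$. For $v\in\partial h(x)$, the
left side is at least $h(x)+t\langle v,y-x\rangle$. Subtracting $h(x)$,
dividing by $t$, and letting $t\downarrow0$ yields
\begin{equation}\label{eq:lower}
h(y)\geq h(x)+\langle v,y-x\rangle+\frac{\beta}{2}\|y-x\|^2 .
\end{equation}

The next proposition selects the subsequence.

\begin{prop}\label{prop:seq}
Let $(a_n)_{n\in\N}\subset[0,\infty)$ be bounded, put
$L:=\limsup_{n\to\infty}a_n$, and let $(\lambda_n)_{n\in\N}\subset(0,\infty)$
satisfy $\sum_n\lambda_n=\infty$. Then there is an infinite set $K\subset\N$
such that
\[
\lim_{K\ni n\to\infty}a_{n+1}=L
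\quad\text{and}\quad
\limsup_{K\ni n\to\infty}\frac{a_n-a_{n+1}}{\lambda_n}\leq0 .
\]
\end{prop}

\begin{proof}
It suffices to find, for each $\epsilon>0$ and $N\in\N$, an $n\geq N$ with
$a_{n+1}>L-\epsilon$ and $a_n-a_{n+1}\leq\epsilon\lambda_n$. Suppose there is
none. Then, for all $n\geq N$,
\[
a_{n+1}>L-\epsilon\quad\Longrightarrow\quad
a_n>a_{n+1}+\epsilon\lambda_n>L-\epsilon .
\]
There are arbitrarily large $m>N$ with $a_m>L-\epsilon$. Applying the
implication for $n=m-1,m-2,\ldots,N$ gives
$a_N>\epsilon\sum_{n=N}^{m-1}\lambda_n$, which is impossible for large $m$.
\end{proof}

\subsection{Main problem}
User $i\in\I:=\{1,\ldots,I\}$ holds $f^{(i)}\colon H\to\mathbb{R}$,
$Q^{(i)}\colon H\to H$, and $\alpha^{(i)}\in(0,1)$. As in \cite{iiduka}, write
\begin{gather*}
Q_\alpha^{(i)}:=\alpha^{(i)}\Id+(1-\alpha^{(i)})Q^{(i)},\qquad
X:=\bigcap_{i\in\I}\Fix(Q^{(i)}),\\
f:=\sum_{i\in\I}f^{(i)},\qquad f^\star:=\inf_{x\in X}f(x),\qquad
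X^\star:=\{x\in X\colon f(x)=f^\star\}.
\end{gather*}

\begin{prob}\label{prob:1}
Find a point of $X^\star$, given that, for every $i\in\I$,
\begin{enumerate}
\item[{\em (A1)}] $Q^{(i)}$ is quasi-nonexpansive and $\Id-Q^{(i)}$ is
demiclosed at $0$;
\item[{\em (A2)}] $f^{(i)}$ is continuous and convex;
\item[{\em (A3)}] $X^\star\neq\emptyset$.
\end{enumerate}
\end{prob}

The assumptions in \cite{iiduka} on what users know and with whom they
communicate only make the algorithms implementable, so we omit them. Both
methods use diminishing step sizes.

\begin{assum}\label{as:step}
The step sizes $\lambda_n>0$ satisfy $\lambda_n\to0$ and
$\sum_n\lambda_n=\infty$.
\end{assum}

\section{Parallel Subgradient Method}\label{sec:3}
The first method is \cite[Algorithm 3.1]{iiduka}. We give user $i$'s input its
own name, $u_n^{(i)}$, so that the calculations can be reused in
Section \ref{sec:4}.

\begin{algo}\label{algo:1}
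\text{}

Step 0. Choose $x_0\in H$ and put $n:=0$.

Step 1. Each user $i\in\I$ takes $u_n^{(i)}:=x_n$ and computes
\begin{equation}\label{eq:update}
y_n^{(i)}:=Q_\alpha^{(i)}(u_n^{(i)}),\qquad
g_n^{(i)}\in\partial f^{(i)}(y_n^{(i)}),\qquad
x_n^{(i)}:=y_n^{(i)}-\lambda_ng_n^{(i)} .
\end{equation}

Step 2. Put $x_{n+1}:=(1/I)\sum_{i\in\I}x_n^{(i)}$, increase $n$ by one, and
go to Step 1.
\end{algo}

\begin{assum}\label{as:bdd}
The sequences $(x_n^{(i)})_{n\in\N}$ $(i\in\I)$ are bounded, and
$M:=\sup_{n,i}\|g_n^{(i)}\|<\infty$.
\end{assum}

The first half of this assumption makes $(x_n)$ and $(u_n^{(i)})$ bounded, and
hence also $(y_n^{(i)})$ by \eqref{eq:relax}. When $H$ is finite-dimensional,
the second half then follows from Proposition \ref{prop:sub}.

Define the squared distance to the solution set and the fixed point residual
by
\[
a_n:=\mathrm{d}(x_n,X^\star)^2,\qquad
r_n:=\sum_{i\in\I}\alpha^{(i)}(1-\alpha^{(i)})
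\|u_n^{(i)}-Q^{(i)}(u_n^{(i)})\|^2 .
\]

\begin{lem}\label{lem:1}
Under (A1)--(A3) and Assumptions \ref{as:step} and \ref{as:bdd},
Algorithm \ref{algo:1} has the following properties with $c:=I$.
\begin{enumerate}
\item[{\em (i)}] For every $n\in\N$,
\[
\frac{r_n}{\lambda_n}+2\Big(\sum_{i\in\I}f^{(i)}(y_n^{(i)})-f^\star\Big)
\leq\epsilon_n:=c\,\frac{a_n-a_{n+1}}{\lambda_n}+IM^2\lambda_n .
\]
\item[{\em (ii)}] If $r_n\to0$ along an infinite set $K\subset\N$, then
$u_n^{(i)}-x_n$, $y_n^{(i)}-x_n$, $x_n^{(i)}-x_n$ $(i\in\I)$, and
$x_{n+1}-x_n$ tend strongly to $0$ along $K$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $z\in X^\star$. Expanding the square and using
$g_n^{(i)}\in\partial f^{(i)}(y_n^{(i)})$ gives
\[
\|x_n^{(i)}-z\|^2\leq\|y_n^{(i)}-z\|^2
-2\lambda_n\big(f^{(i)}(y_n^{(i)})-f^{(i)}(z)\big)+M^2\lambda_n^2 .
\]
Bound $\|y_n^{(i)}-z\|^2$ by \eqref{eq:relax} and sum over $i$ to obtain
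\begin{equation}\label{eq:sum}
\begin{split}
&r_n+2\lambda_n\Big(\sum_{i\in\I}f^{(i)}(y_n^{(i)})-f^\star\Big)
-IM^2\lambda_n^2\\
&\qquad\leq\sum_{i\in\I}\big(\|u_n^{(i)}-z\|^2-\|x_n^{(i)}-z\|^2\big).
\end{split}
\end{equation}
By convexity, $\sum_i\|x_n^{(i)}-z\|^2\geq I\|x_{n+1}-z\|^2\geq Ia_{n+1}$, so
the right side is at most $I(\|x_n-z\|^2-a_{n+1})$. Take the infimum over
$z\in X^\star$ and divide by $\lambda_n$.

(ii) Along $K$,
\begin{equation}\label{eq:links}
\begin{split}
\|y_n^{(i)}-u_n^{(i)}\|
&=(1-\alpha^{(i)})\|u_n^{(i)}-Q^{(i)}(u_n^{(i)})\|\to0,\\
\|x_n^{(i)}-y_n^{(i)}\|&\leq M\lambda_n\to0 .
\end{split}
\end{equation}
The claim follows since $u_n^{(i)}=x_n$ and $x_{n+1}$ is the mean of the
$x_n^{(i)}$.
\end{proof}

We can now prove \cite[Theorem 3.2]{iiduka}.

\begin{thm}\label{thm:1}
Under (A1)--(A3) and Assumptions \ref{as:step} and \ref{as:bdd}, the sequence
$(x_n)_{n\in\N}$ of Algorithm \ref{algo:1} has a subsequence converging weakly
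to a point of $X^\star$. If some $f^{(i)}$ is strongly convex or $H$ is
finite-dimensional, then $\mathrm{d}(x_n,X^\star)\to0$. In particular,
$X^\star$ is a single point, and $(x_n)_{n\in\N}$ converges strongly to it, in
each of the following situations:
\begin{enumerate}
\item[{\em (i)}] some $f^{(i)}$ is strongly convex;
\item[{\em (ii)}] some $f^{(i)}$ is strictly convex and $\dim H<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Take the set $K$ given by Proposition \ref{prop:seq}. Since $(x_n)$ is
bounded, we may shrink $K$ so that $x_n\rightharpoonup\bar x$ along $K$ for
some $\bar x\in H$. All arrows in this proof denote limits along $K$.

Choose $v^{(i)}\in\partial f^{(i)}(\bar x)$, and choose $\beta^{(i)}\geq0$
such that $f^{(i)}$ is $\beta^{(i)}$-convex, with $\beta^{(i)}>0$ whenever
$f^{(i)}$ is strongly convex. Inserting \eqref{eq:lower} into
Lemma \ref{lem:1}(i) gives
\begin{equation}\label{eq:key}
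\frac{r_n}{\lambda_n}+2\big(f(\bar x)-f^\star\big)
+\sum_{i\in\I}\beta^{(i)}\|y_n^{(i)}-\bar x\|^2
\leq\epsilon_n-2\sum_{i\in\I}\langle v^{(i)},y_n^{(i)}-\bar x\rangle ,
\end{equation}
where $\limsup_{K\ni n\to\infty}\epsilon_n\leq0$ by the choice of $K$.

The right side of \eqref{eq:key} is bounded above on $K$. Hence so is
$r_n/\lambda_n$, and $r_n\to0$. Lemma \ref{lem:1}(ii) now shows that
$u_n^{(i)}\rightharpoonup\bar x$ and $y_n^{(i)}\rightharpoonup\bar x$ for all
$i$, and demiclosedness gives $\bar x\in X$. Thus the three terms on the left
of \eqref{eq:key} are nonnegative, while the right side has nonpositive limit
superior along $K$. Therefore
\[
f(\bar x)=f^\star\quad\text{and}\quad
\beta^{(i)}\|y_n^{(i)}-\bar x\|^2\to0\quad(i\in\I).
\]
In particular, $\bar x\in X^\star$, which is the first assertion.

If some $\beta^{(i)}$ is positive or $H$ is finite-dimensional, then
$y_n^{(i)}\to\bar x$ strongly for at least one $i$. By
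Lemma \ref{lem:1}(ii), $x_{n+1}\to\bar x$. The choice of $K$ then gives, for
the whole sequence,
\[
\limsup_{n\to\infty}a_n=\lim_{K\ni n\to\infty}a_{n+1}=0 .
\]
Finally, under (i) or (ii), $f$ is strictly convex. Since $X$ is convex,
$X^\star=\{\bar x\}$, and so $a_n=\|x_n-\bar x\|^2$.
\end{proof}

\section{Incremental Subgradient Method}\label{sec:4}
In the second method \cite[Algorithm 4.1]{iiduka}, each user starts from the
output of the preceding user.

\begin{algo}\label{algo:2}
\text{}

Step 0. Choose $x_0\in H$ and put $n:=0$.

Step 1. Put $x_n^{(0)}:=x_n$. For $i=1,\ldots,I$ in turn, user $i$ takes
$u_n^{(i)}:=x_n^{(i-1)}$ and computes \eqref{eq:update}.

Step 2. Put $x_{n+1}:=x_n^{(I)}$, increase $n$ by one, and go to Step 1.
\end{algo}

Assumption \ref{as:bdd}, the comments after it, and the definitions of $a_n$
and $r_n$ apply unchanged to these sequences.

\begin{lem}\label{lem:2}
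Lemma \ref{lem:1} holds for Algorithm \ref{algo:2} with $c:=1$.
\end{lem}

\begin{proof}
Relations \eqref{eq:sum} and \eqref{eq:links} do not depend on the choice of
the inputs $u_n^{(i)}$. The right side of \eqref{eq:sum} now telescopes to
$\|x_n-z\|^2-\|x_{n+1}-z\|^2\leq\|x_n-z\|^2-a_{n+1}$, and taking the infimum
over $z\in X^\star$ gives (i). For (ii), \eqref{eq:links} shows that the
differences of consecutive points in the finite chain
\[
x_n=u_n^{(1)},\quad y_n^{(1)},\quad x_n^{(1)}=u_n^{(2)},\quad\ldots,\quad
y_n^{(I)},\quad x_n^{(I)}=x_{n+1}
\]
tend to $0$ along $K$.
\end{proof}

This gives \cite[Theorem 4.2]{iiduka}.

\begin{thm}\label{thm:2}
Under (A1)--(A3) and Assumptions \ref{as:step} and \ref{as:bdd}, all
conclusions of Theorem \ref{thm:1} hold for $(x_n)_{n\in\N}$ and for each
$(x_n^{(i)})_{n\in\N}$ $(i\in\I)$ in Algorithm \ref{algo:2}.
\end{thm}

\begin{proof}
The proof of Theorem \ref{thm:1} uses the algorithm only through boundedness
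and Lemma \ref{lem:1}, and the value of $c>0$ plays no role. By
Lemma \ref{lem:2}, it therefore applies to $(x_n)$, and part (ii) of that
lemma gives $x_n^{(i)}\rightharpoonup\bar x$ along $K$. For $z\in X^\star$,
\eqref{eq:relax} and \eqref{eq:update} give
$\|x_n^{(i)}-z\|\leq\|x_n^{(i-1)}-z\|+M\lambda_n$. Hence
$\mathrm{d}(x_n^{(i)},X^\star)\leq\mathrm{d}(x_n,X^\star)+IM\lambda_n$ for all
$n$, which transfers the remaining conclusions to $(x_n^{(i)})$.
\end{proof}

\begin{rem}\label{rem:nec}
The condition $M<\infty$ is necessary for the strong convergence asserted in
Theorems \ref{thm:1} and \ref{thm:2}. Indeed, that convergence implies
$u_n^{(i)}\to x^\star\in X^\star$ for every $i$. Then $y_n^{(i)}\to x^\star$
by \eqref{eq:relax}, and $(g_n^{(i)})$ is bounded by
Proposition \ref{prop:sub}. Thus, when some $f^{(i)}$ is strongly convex,
bounded iterates converge strongly to the solution {\em if and only if}
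$M<\infty$.
\end{rem}

\section{Counterexample with Unbounded Subgradients}\label{sec:5}
This section is not needed for the proofs above. It shows that bounded iterates
alone do not even guarantee a weak cluster point in $X^\star$, although $f$ is
strongly convex.

Let $H$ have an orthonormal basis $w,e_0,e_1,\ldots$, and take $I:=1$ and
$Q^{(1)}:=\Id$. This mapping meets all requirements of \cite{iiduka}, and both
algorithms reduce to $x_{n+1}=x_n-\lambda_ng_n$ with $g_n\in\partial f(x_n)$.
Let $(\lambda_n)\subset(0,1/4]$ satisfy Assumption \ref{as:step}, and define
\begin{gather*}
p_n:=(1-\lambda_n)e_n-e_{n+1},\qquad
\ell_n(x):=\frac{\langle p_n,x\rangle-1/4}{\lambda_n},\\
h(x):=\max\Big\{-\langle w,x\rangle,\ \sup_{n\in\N}\ell_n(x)\Big\},\qquad
f(x):=\frac12\|x\|^2+h(x).
\end{gather*}

First, $f$ is real-valued, continuous, and strongly convex. To see this, fix
$x\in H$. Since $\|p_n\|\leq2$ and $p_n\rightharpoonup0$, for all large $n$ we
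have $\ell_n\leq-1/(8\lambda_n)$ on the ball with center $x$ and radius
$1/32$. This bound tends to $-\infty$, whereas $\langle w,\cdot\rangle$ is
bounded on the ball. On that ball, the convex function $h$ is therefore the
maximum of finitely many continuous affine functions.

Next, $X^\star=\{w\}$. Indeed, $\ell_n(w)=-1/(4\lambda_n)\leq-1$ gives
$f(w)=-1/2$, while
$f(x)\geq\frac12\|x\|^2-\langle w,x\rangle=\frac12\|x-w\|^2-\frac12$ for all
$x\in H$.

Finally, $\ell_n(e_n)>0$, $\langle w,e_n\rangle=0$, and $\ell_m(e_n)<0$ for
$m\neq n$. Hence $h=\ell_n$ near $e_n$, and the only subgradient of $f$ at
$e_n$ is
\[
e_n+\frac{p_n}{\lambda_n}=\frac{e_n-e_{n+1}}{\lambda_n}.
\]
Starting from $x_0:=e_0$, the algorithms thus generate $x_n=e_n$. This
sequence is bounded and converges weakly to $0\notin X^\star$.

\section{Conclusion and Future Work}\label{sec:6}
The convergence of Iiduka's two methods with diminishing step sizes follows
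from inequality \eqref{eq:key}, taken along a subsequence that realizes the
limit superior of the distance to the solution set. Quasi-nonexpansivity of the
mappings suffices. The bound on the subgradients is automatic in finite
dimensions, cannot be omitted in infinite dimensions, and is necessary for
strong convergence.

The network enters the proof only through the two properties in
Lemma \ref{lem:1}. A natural next step is to verify them for other
communication patterns, such as the string averaging of \cite{censor}.

\begin{thebibliography}{99}
\bibitem{aoyama}
K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly
nonexpansive sequences in a Banach space, arXiv:1804.10757.

\bibitem{bc}
H. H. Bauschke and P. L. Combettes, {\em Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{censor}
Y. Censor and A. J. Zaslavski, String-averaging projected subgradient methods
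for constrained minimization, arXiv:1308.6378.

\bibitem{hirsch}
W. M. Hirsch, H. Hanisch, and J.-P. Gabriel, Differential equation models of
some parasitic infections: methods for the study of asymptotic behavior,
{\em Comm. Pure Appl. Math.} 38 (1985), 733--753.

\bibitem{iiduka}
H. Iiduka, Convergence analysis of iterative methods for nonsmooth convex
optimization over fixed point sets of quasi-nonexpansive mappings,
{\em Math. Program.} 159 (2016), 509--538. Results are numbered as in
arXiv:1510.06148.

\bibitem{iiduka-prox}
H. Iiduka, Proximal point algorithms for nonsmooth convex optimization with
fixed point constraints, arXiv:1602.01932.

\bibitem{mainge}
P.-E. Maing\'e, Strong convergence of projected subgradient methods for
nonsmooth and nonstrictly convex minimization, {\em Set-Valued Anal.} 16
(2008), 899--912.

\bibitem{nedic}
A. Nedi\'c and D. P. Bertsekas, Incremental subgradient methods for
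nondifferentiable optimization, {\em SIAM J. Optim.} 12 (2001), 109--138.

\bibitem{saejung}
S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone
operators in Banach spaces, {\em Nonlinear Anal.} 75 (2012), 742--750.

\bibitem{shor}
N. Z. Shor, {\em Minimization Methods for Non-Differentiable Functions},
Springer, 1985.
\end{thebibliography}

\end{document}
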